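# Listing All Infection Sources in a Regular Tree: A Tight Polynomial Bound on the Error

Claude

*Autonomous unpublished manuscript*

**Abstract.** When an infection may have entered a network at several places, an investigator needs a short list of nodes that contains every source. We ask how reliable a list of $K$ nodes can be when it is computed from one snapshot of a susceptible-infected process with exponential delays on the infinite $d$-regular tree, $d\ge3$. For a single source, the best error probability is known to be $\exp(-\Theta(\log^2K))$. We prove that a second source makes the decay polynomial. For every fixed bound $k\ge2$ on the number of sources, the minimax error over source positions and snapshot sizes is $\Theta(K^{-p}/\sqrt{\log K})$, where $p$ is the positive root of $(1+d/(p+1))^{p+1}=(d-1)^p$ and the constants depend on $d$ and $k$. The lower bound holds for all sufficiently large snapshots, even if all sources but one are revealed. A randomized estimator that knows only $d$ and $k$ attains the rate for every source configuration and snapshot size. The exponent satisfies $p\ge2$, with equality only for $d=9$.

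## I. Introduction

A disease can be imported by several travelers, and a rumor can be planted through several accounts. An investigation that overlooks one of these entry points may leave the cause of the outbreak in place. Often the only evidence is the set of nodes infected so far, and only a limited number of them can be examined. It is then natural to shortlist $K$ nodes and ask for the probability that some source is left out.

We determine this probability, up to a constant factor, for regular trees. The answer differs sharply from the one for a single source. A lone source that is slow to transmit merely postpones the outbreak. When there are other sources, their infection can reach the slow source first, after which it looks like any other infected node.

### A. Related Works

Shah and Zaman [1] introduced rumor centrality for locating one source in the susceptible-infected (SI) model. Luo, Tay and Leng [2] considered an unknown but bounded number of sources. They proved that up to two sources in a geometric tree can be identified with probability tending to one, under a condition on the source degrees. For regular trees they reported simulations, and noted that they could not provide guarantees like those of [1]. Our results show how far such guarantees can go.

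Lists whose size does not grow with the network were studied by Bubeck, Devroye and Lugosi [3] for the roots of random trees, and by Khim and Loh [4] for one SI source in a regular tree. In the latter model, Addario-Berry, Fontaine, Khanfir, Langevin and Têtu [5] proved that the optimal list size at error $\varepsilon$ is $\exp(\Theta(\sqrt{\log(1/\varepsilon)}))$. Lugosi and Pereira [6] and Devroye and Reddad [7] recover a seed of several nodes in a uniform attachment tree. Their seeds are connected, whereas our sources may be arbitrarily far apart.

For multiple sources, Chen, Zhu and Ying [8] give distance guarantees on regular trees in a discrete-time model with recovery. Jian et al. [9] obtain lists with valid coverage from exchangeable calibration data. Neither work determines how long a list must be. We know of no earlier matching bounds for two or more SI sources at unrestricted positions.

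The Dirichlet description of subtree sizes that we use is known from [4], [5]. We also use the exponential change of measure that is standard for branching random walks [10].

### B. Our Contributions

We work with the spreading model of [2] on the $d$-regular tree, with $d\ge3$ and the bound $k$ on the number of sources both fixed.

(i) For large snapshots, every estimator with lists of size $K$ misses a suitably placed additional source with probability at least a constant times $K^{-p}/\sqrt{\log K}$. This holds even when the other sources are known and only the expected list size is constrained.

(ii) We construct a randomized estimator whose error is at most a constant times the same quantity. It needs neither the number of sources nor the elapsed time, and no separation between the sources is assumed.

(iii) For $k\ge2$, the optimal list size at error $\varepsilon$ is therefore of order $(\varepsilon\sqrt{\log(1/\varepsilon)})^{-1/p}$. It jumps from subpolynomial to polynomial in $1/\varepsilon$ at the second source, and any fixed number of further sources changes only the constant.

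Section II sets up the problem. Section III gives the lower bound, Section IV gives the estimator, and Section V concludes. The longer proofs are in the appendices.

## II. Problem Formulation

Write $\operatorname{dist}(u,v)$ for the distance between two nodes of the network $G$, and $\rho(u,v)$ for the path joining them. Let $S$ be the set of sources.

**Assumption 1.** $G$ is the infinite $d$-regular tree, with $d\ge3$.

**Assumption 2.** We have $1\le|S|\le k$, and all sources are infected at time $0$.

Each *directed* edge $(u,v)$ has an independent exponential delay $X(u,v)$ of rate 1. Let $T(u,v)$ be the sum of the delays along $\rho(u,v)$, traversed from $u$ to $v$. Node $v$ is infected at time $\tau(v)=\min_{s\in S}T(s,v)$. This is the SI process of [1], [2], and we denote its law by $\mathbb P_S$. The **snapshot** $V_n$ is the unordered set of the first $n$ infected nodes, sources included.

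A **list estimator** $\mathcal L$ maps a snapshot to a set of nodes, possibly using independent randomness. The minimax error is

$$\varepsilon_k(K)=\inf_{\mathcal L:\,|\mathcal L|\le K}\ \sup_{1\le|S|\le k}\ \sup_{n\ge|S|}\ \mathbb P_S\big(S\not\subset\mathcal L(V_n)\big).\tag{1}$$

Let $p=p(d)$ be the positive root of

$$\Big(1+\frac d{p+1}\Big)^{p+1}=(d-1)^p.\tag{2}$$

The logarithm of the ratio of the left side to the right side is concave in $p$, is positive at $0$, and tends to $-\infty$. Hence the root exists and is unique. Put $\lambda=d-2$, $\theta=d/(p+1)$ and $\beta=p^{-1}\log(1+\theta)$. Then

$$1+\theta=e^{p\beta},\qquad d-1=e^{(p+1)\beta},\qquad d=(p+1)\theta,\qquad \theta<\lambda.\tag{3}$$

Let $g_\ell$ and $\tilde g_\ell$ be the densities of a sum of $\ell$ independent exponentials of rate $1$ and of rate $1+\theta$, respectively. They satisfy

$$g_\ell(x)=e^{\theta x-p\beta\ell}\,\tilde g_\ell(x).\tag{4}$$

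We write $x_+=\max(x,0)$. The letters $c$ and $C$ denote positive constants that depend only on $d$ and $k$ and may change from line to line.

## III. A Lower Bound for All Estimators

The first lemma bounds the cost of disguising a source as an ordinary node. It is proved in Appendix A.

**Lemma 1.** *Let $S_0$ be finite and nonempty, let $v\notin S_0$, and let $n>|S_0|$. For every nonnegative function $f$,*

$$\mathbb E_{S_0\cup\{v\}}f(V_n)\ \ge\ \mathbb E_{S_0}\big[e^{-d\tau(v)}\mathbf 1_{\{v\in V_n\}}f(V_n)\big].\tag{5}$$

For example, any test between $\{s\}$ and $\{s,v\}$ has error probabilities whose sum is at least $(d+1)^{-\operatorname{dist}(s,v)}-o(1)$ as $n\to\infty$. Exact recovery, as proved in [2] for geometric trees, is thus impossible here.

A nearby source is often disguised, but it has few nodes to hide among. A distant source has many, but is rarely disguised. The worst distance turns out to be about $\kappa\log K$, where $\kappa=(\beta+\theta/(1+\theta))^{-1}$. The following result is proved in Appendix B.

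**Theorem 1.** *There is a constant $c_d>0$ with the following property. For every finite nonempty $S_0$ and every $K\ge2$, there are an integer $n_0$ and a finite set $\mathcal U$ of nodes outside $S_0$, each at distance $\kappa\log K+O(\sqrt{\log K})$ from $S_0$, such that*

$$\max_{v\in\mathcal U}\ \mathbb P_{S_0\cup\{v\}}\big(v\notin\mathcal L(V_n)\big)\ \ge\ \frac{c_d}{K^p\sqrt{\log K}}$$

*whenever $n\ge n_0$ and $\mathbb E_{S_0}|\mathcal L(V_n)|\le K$. The estimator may depend on $S_0$.*

In [2], the sources are assumed to be at least a constant distance apart and the snapshot is assumed to be connected. Neither assumption helps for large $K$. The distances in Theorem 1 grow with $K$, and the snapshot is connected with probability tending to one as $n\to\infty$.

## IV. An Estimator Attaining the Bound

### A. Limiting Masses

For a directed edge $e=(u,v)$, the **branch** $B(e)$ is the set of nodes closer to $v$ than to $u$. Define

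$$W(e)=\lim_{t\to\infty}e^{-\lambda t}\big|\{x\in B(e):T(u,x)\le t\}\big|.$$

Root $B(e)$ at $v$, and let $\omega(x)$ be the same limit restricted to the subtree of $x$, so that $\omega(v)=W(e)$. The next lemma is a continuous-time form of facts in [4], [5]. A short proof is in Appendix C.

**Lemma 2.** *These limits exist almost surely, and $W(e)$ has the $\mathrm{Gamma}(1/\lambda)$ law. The vectors $(\omega(x')/\omega(x):x'\text{ a child of }x)$, for $x\in B(e)$, are i.i.d. $\mathrm{Dirichlet}(1/\lambda,\dots,1/\lambda)$ and are independent of $W(e)$. Along any fixed downward path, the increments $\lambda^{-1}\log(\omega(x)/\omega(x'))$ are i.i.d. exponentials of rate 1.*

The **mass** of a branch in the actual infection is

$$M(e)=\lim_{t\to\infty}e^{-\lambda t}\big|\{x\in B(e):\tau(x)\le t\}\big|.$$

Let $H$ be the smallest subtree containing $S$. Call a directed edge from $H$ to its complement **hanging**. A hanging edge $h=(u,v)$ has $M(h)=e^{-\lambda\tau(u)}W(h)$. Put $M_*=\sum_hM(h)$, summed over the hanging edges, and $\mu(e)=M(e)/M_*$.

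By the Markov property, the law of $\mu$ given $V_n$ does not depend on $S$. An estimator can therefore *sample* $\mu$, and the pair $(V_n,\mu)$ then has its true joint law. To do so, it continues the infection until the infected set is connected, draws a $\mathrm{Dirichlet}(1/\lambda,\dots,1/\lambda)$ vector on the boundary edges, and splits further by Lemma 2 where needed. If $V_n$ is already connected, this uses only $d$ and the unlabeled infection graph.

### B. Scoring the Nodes

Almost surely, masses tend to zero along every ray and no branch has $\mu(e)=1/2$. There is then a unique **centroid** $o$, all of whose branches have $\mu<1/2$. Root $G$ at $o$. Set $y(o)=0$, and set $y(x)=-\lambda^{-1}\log\mu(x',x)$ when $x$ has parent $x'$. This is the apparent infection time of $x$.

For a downward path along which $y$ has increments $\Delta_1,\dots,\Delta_m$, define the **score**

$$\sigma=\theta\sum_{l=1}^m\Delta_l+\min_{0\le i\le j\le m}\Big\{\sum_{l\le i}\big(\eta\Delta_l+\beta\mathbf 1_{\{\Delta_l>\delta\}}\big)+\beta\big((j-i)-(m-j)\big)_++A\sum_{l>j}\Delta_l\Big\}.\tag{6}$$

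Let $\sigma(x)$ be the score of $\rho(o,x)$.

The indices $i$ and $j$ cut the path into three stages. The middle stage charges $\theta$ per unit of time and $\beta$ per hop, which is the tradeoff found in the proof of Theorem 1. The first stage lets the path cross the long, nearly flat stretches between other sources without paying for each hop. The last stage rewards a flat stretch just before the candidate, which is the trace of a source that was not overrun.

We choose constants depending only on $d$, in the following order.

1. Choose $p<p_1<p_2<p+1$ and $0<\eta\le\theta$ with $e^{p_2\beta}-1+p_2\eta<\lambda$. This is possible by (3).
2. Choose $\delta>0$ with $(d-1)\delta+(1+\theta)/(1+\theta+\eta)<1$.
3. Choose positive integers $q\ge2p+2$ and $Q$ with $4/Q\le1/p_1-1/p_2$.
4. Choose $A>0$ with $(d-1)e^{2\beta}(1+qA/2)^{-1/q}\le1/2$, and an integer $r\ge QA+2$.

**Algorithm 1: Multiple Source Listing (MSL)**

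*Inputs:* $V_n$, $d$, $k$ and $K\ge16$.

1. Sample $\mu$ given $V_n$, and find the centroid $o$.
2. Call $x\in V_n$ *admissible* if $\mu(x,w)\ge\mu_K:=K^{-2\lambda(p+1)}$ for every neighbor $w$ of $x$.
3. Let $\sigma^*(x)$ be the least score among $x$ and its ancestors within $kr$ hops.
4. Return the infected nodes within distance $D_K:=\log K/(2\log d)$ of $o$, together with the $\lfloor K/2\rfloor$ admissible nodes of smallest $\sigma^*$, or all of them if there are fewer.

The ball in step 4 has at most $2\sqrt K\le K/2$ nodes, so the list has at most $K$ nodes.

### C. Performance

Let $\mathcal F$ be the $\sigma$-field generated by the delays within $H$ and the variables $W(h)$ of the hanging edges. Let $o'$ be the node of $H$ closest to $o$, and put

$$D=\operatorname{dist}(o,o'),\qquad \Psi=\sum_{h\text{ hanging}}\mu(h)^{\theta/\lambda}.$$

Both $o'$ and $\Psi$ are $\mathcal F$-measurable. The next two lemmas say that few ordinary nodes have low scores, and that every source is close to the centroid or to a node of low score. They are proved in Appendices D and E.

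**Lemma 3.** *Let $\mathcal N(u)$ be the number of nodes $x\notin H\cup\rho(o',o)$ with $\sigma(x)\le u$. For every $\mathcal F$-measurable $u$ and every integer $j\ge0$,*

$$\mathbb E[\mathcal N(u)^q\mid\mathcal F]\le C(\Psi e^u)^q,\qquad \mathbb P(D>j\mid\mathcal F)\le(d-1)^j/j!.$$

**Lemma 4.** *For each $s\in S$ there is a positive $\mathcal F$-measurable variable $Y_s$ such that $\Psi e^{\sigma^*(s)}\le e^{\beta D}Y_s$ on the event $\{\operatorname{dist}(s,o')>kr\}$, and*

$$\mathbb P_S(Y_s>K)\le CK^{-p}/\sqrt{\log K}\qquad\text{for all real }K\ge2.$$

These lemmas give the matching upper bound, which is proved in Appendix F.

**Theorem 2.** *Under Assumptions 1 and 2, for all $n\ge|S|$ and $K\ge16$, the MSL list satisfies*

$$\mathbb P_S\big(S\not\subset\mathcal L(V_n)\big)\le\frac{C}{K^p\sqrt{\log K}},$$

*where $C$ depends only on $d$ and $k$.*

**Theorem 3.** *Fix $d\ge3$ and $k\ge2$. Then $\varepsilon_k(K)=\Theta(K^{-p}/\sqrt{\log K})$ as $K\to\infty$. As $\varepsilon\to0$, the least $K$ with $\varepsilon_k(K)\le\varepsilon$ is*

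$$\Theta\Big(\big(\varepsilon\sqrt{\log(1/\varepsilon)}\big)^{-1/p}\Big).$$

*Moreover, $p\ge2$, with equality if and only if $d=9$.*

*Proof.* Combine Theorem 2 with Theorem 1 for $|S_0|=1$, and invert the rate. At $p=2$, the left side of (2) minus the right side equals $d(d-9)^2/27$. The last claim follows from the concavity noted after (2). ∎

Table I shows that the exponent is not monotone in the degree.

**Table I. The optimal exponent, to two decimals.**

| $d$ | 3 | 4 | 5 | 9 | 20 | 100 |
|---|---|---|---|---|---|---|
| $p$ | 3.28 | 2.41 | 2.16 | 2.00 | 2.12 | 2.67 |

## V. Conclusion

We have found the minimax error of listing a bounded number of SI sources in a regular tree, up to a constant factor. It is governed by one event: a source at logarithmic distance from the others stays silent until it is overrun. The MSL algorithm shows that, for fixed $k$, no other way of hiding a source is more effective by more than a constant factor. Its constants are large and have not been tuned for practical use. The sharp dependence on $k$ and the case of non-exponential delays are left open.

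## Appendix A: Proof of Lemma 1

Let $\tau_0=\min_{s\in S_0}T(s,v)$. It does not depend on the $d$ delays out of $v$. Let $\mathcal E$ be the event that all of these delays exceed $\tau_0$. Given the other delays, $\mathcal E$ has probability $e^{-d\tau_0}$.

On $\mathcal E$, form $X'$ from $X$ by subtracting $\tau_0$ from the delays out of $v$. By memorylessness, given $\mathcal E$ and the other delays, the modified delays are again i.i.d. exponentials of rate 1.

Every node other than $v$ has the same infection time under $(S_0\cup\{v\},X)$ as under $(S_0,X')$. Indeed, paths avoiding $v$ are unchanged, and in both cases $v$ transmits to a neighbor $w$ at time $X(v,w)$. If $v$ is among the first $n$ nodes infected under $(S_0,X')$, the two snapshots therefore coincide. Taking expectations gives (5). ∎

## Appendix B: Proof of Theorem 1

All constants in this proof depend only on $d$. Some $s_0\in S_0$ has a branch containing no node of $S_0$. This branch has $(d-1)^{L-1}$ nodes at distance $L$ from $s_0$, and under $\mathbb P_{S_0}$ the infection time of each has density $g_L$.

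Let $e^u=C_0K$, where $C_0$ is a large constant. Let $\mathcal U$ consist of the nodes of the branch with $|L-\kappa u|\le\sqrt u$, and define $t_L$ by $\theta t_L+\beta L=u$. The choice of $\kappa$ gives $|t_L-L/(1+\theta)|\le C\sqrt u$. By Stirling's formula, $\tilde g_L\ge c/\sqrt u$ on $[t_L-1,t_L]$. Hence (3) and (4) yield

$$(d-1)^{L-1}\int_0^{t_L}g_L\ \ge\ \frac{c\,e^u}{\sqrt u},\qquad (d-1)^{L-1}e^{dt_L}\le e^{(p+1)u}.\tag{7}$$

Let $\varepsilon$ be the maximum in the theorem. Apply Lemma 1 with $f(V)$ equal to the probability that $\mathcal L(V)$ omits $v$. For $v\in\mathcal U$ at distance $L$, this gives

$$\mathbb P_{S_0}\big(\tau(v)\le t_L,\ v\in V_n,\ v\notin\mathcal L(V_n)\big)\le\varepsilon e^{dt_L},$$

and so

$$\mathbb P_{S_0}\big(v\in\mathcal L(V_n)\big)\ge\int_0^{t_L}g_L-\mathbb P_{S_0}(v\notin V_n)-\varepsilon e^{dt_L}.$$

Choose $n_0>|S_0|$ so that $\sum_{v\in\mathcal U}\mathbb P_{S_0}(v\notin V_{n_0})\le1$. There are between $\sqrt u$ and $3\sqrt u$ values of $L$. Summing over $\mathcal U$ and using (7), we obtain

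$$K\ge c_1e^u-1-3\varepsilon\sqrt u\,e^{(p+1)u},$$

where $c_1>0$ does not depend on $C_0$. If $c_1C_0\ge3$, then $\varepsilon\ge K/(3\sqrt u\,e^{(p+1)u})$, which is the required bound. ∎

## Appendix C: Proof of Lemma 2

The count defining $W(e)$ is a pure birth process that starts at $0$ and jumps from $j$ at rate $1+\lambda j$. Its value at time $t$ is negative binomial with parameters $1/\lambda$ and $e^{-\lambda t}$. Adding $1/\lambda$ and multiplying by $e^{-\lambda t}$ gives a positive martingale. The limit therefore exists and is $\mathrm{Gamma}(1/\lambda)$. For $e=(u,v)$,

$$W(e)=e^{-\lambda X(e)}\sum_{w\sim v,\ w\ne u}W(v,w).$$

The vector at a node $x$ is the normalization of $(W(x,x'))_{x'}$. For the nodes $x$ of a fixed depth, all these Gamma variables are independent of each other and of the delays above them. A normalized Gamma vector is Dirichlet and is independent of its sum. By the recursion, $W(e)$ and all vectors at smaller depths are functions of these sums and the delays above. This proves the independence.

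Finally, a coordinate of the Dirichlet vector is $\mathrm{Beta}(1/\lambda,1)$, which is the law of $e^{-\lambda\Delta}$ for an exponential $\Delta$ of rate 1. ∎

## Appendix D: Proof of Lemma 3

*Step 1: Mean counts in one branch.* Consider a rooted $(d-1)$-ary tree with the increments of Lemma 2. Give a step with increment $\Delta$ the three costs

$$c_1=(\theta+\eta)\Delta+\beta\mathbf 1_{\{\Delta>\delta\}},\qquad c_2=\theta\Delta+\beta,\qquad c_3=A\Delta-\beta.$$

Let $c_i(x)$ be the sum of $c_i$ from the root to $x$. With a superscript $x$ denoting the same quantity in the subtree of $x$, define

$$N_3(u)=|\{x:c_3(x)\le u\}|,\qquad N_i(u)=\sum_xN_{i+1}^x(u-c_i(x)),\quad i=2,1.$$

Dropping the positive part in (6) shows that at most $N_1(u)$ paths from the root have score at most $u$. We claim that

$$\|N_1(u)\|_q\le Ce^u\quad\text{for all real }u.\tag{8}$$

For $a\in\{1/2,2\}$, Minkowski's inequality and the choice of $A$ give $\|\sum_xe^{-ac_3(x)}\|_q\le\sum_{j\ge0}2^{-j}=2$. Hence

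$$\|N_3(u)\|_q\le2\min(e^{u/2},e^{2u})\le2e^{u-|u|/2}.$$

By (3), $(d-1)\mathbb Ee^{-c_2}=1$. Tilting each increment by $(d-1)e^{-c_2}$ gives

$$\mathbb EN_2(u)\le2e^u\,\tilde{\mathbb E}\sum_{j\ge0}e^{-|u-\Sigma_j|/2}\le Ce^u,$$

where $\Sigma_j$ is a random walk whose steps are all at least $\beta$. The choice of $\delta$ gives $(d-1)\mathbb Ee^{-c_1}<1$. Summing a geometric series, we also get $\mathbb EN_1(u)\le Ce^u$.

*Step 2: Higher moments.* Take $i=2$ and then $i=1$, and put $F(u)=e^{-u}N_i(u)$. Then

$$F(u)=e^{-u}N_{i+1}(u)+\sum_{x\text{ child of the root}}\alpha_xF^x(u-c_i(x)),\qquad\alpha_x=e^{-c_i(x)}<1.$$

The first term is bounded in $L^q$. The $F^x$ are independent copies of $F$, independent of $(\alpha_x)$. Since $\mathbb E\sum\alpha_x\le1$, we have $\gamma:=\mathbb E\sum\alpha_x^2<1$.

Truncate the sum defining $N_i$ at depth $l$, and let $m_{j,l}$ be the supremum over $u$ of the $L^j$ norm of the truncated $F(u)$. Step 1 bounds $m_{1,l}$ uniformly in $l$. Suppose that the same holds for $m_{j-1,l}$, where $2\le j\le q$. Expand the $j$th power of the sum over children. The diagonal terms contribute at most $\gamma m_{j,l-1}^j$, and the other terms involve only lower moments. Thus

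$$m_{j,l}\le C+\gamma^{1/j}m_{j,l-1},$$

so $m_{j,l}$ is bounded uniformly in $l$. Induction on $j$ and monotone convergence prove (8).

*Step 3: The whole tree.* Given $\mathcal F$, the hanging branches split as in Lemma 2. Call a node of a hanging branch *heavy* if its subtree, directed away from $H$, has at least half the mass of that branch. A given node at depth $j$ is heavy with probability at most $\int_0^1g_j\le1/j!$.

If $o\notin H$, then $o$ lies in the unique hanging branch with $\mu(h)>1/2$, and all nodes of $\rho(o',o)\setminus H$ are heavy. A union bound over depth $j$ gives the bound on $D$.

Let $x\notin H\cup\rho(o',o)$, and let $x_0$ be the first node of $\rho(o,x)$ outside that set. Then $x_0$ lies in some hanging branch $B(h)$, and it is either the root of that branch or a child of a heavy node. Deleting an initial part of a path does not increase the minimum in (6). Therefore $\sigma(x)$ is at least $\theta y(x_0)$ plus the score of $\rho(x_0,x)$. Also, $e^{-\theta y(x_0)}\le\mu(h)^{\theta/\lambda}$.

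Whether the parent of a fixed $x_0$ is heavy is independent of the splits in the subtree of $x_0$. By (8) and Minkowski's inequality,

$$\mathbb E[\mathcal N(u)^q\mid\mathcal F]^{1/q}\le Ce^u\sum_h\mu(h)^{\theta/\lambda}\Big(1+\sum_{j\ge1}\frac{(d-1)^j}{((j-1)!)^{1/q}}\Big)\le C\Psi e^u.\qquad∎$$

## Appendix E: Proof of Lemma 4

The tree $H$ is the union of the paths $\rho(s,s^*)$ with $s^*\in S$. Fix $s^*$ with $\operatorname{dist}(s,s^*)>kr$, and put $P=\rho(s,s^*)$. We construct a variable $Y$ with the required tail that works whenever $o'\in P$ and $\operatorname{dist}(s,o')>kr$. It then suffices to take for $Y_s$ a constant times the maximum of $1$ and these at most $k$ variables.

*Step 1: Definitions.* A **junction** is a node of $H$ that is a source or has degree at least 3 in $H$. There are at most $2k$ junctions. Any other node $w\in H$ has $\lambda$ hanging edges, so the sum $E_w$ of their variables $W(h)$ is exponential of rate 1.

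Regard $s^*$ as the top of $P$. For $w\in P\setminus\{s^*\}$ with upper neighbor $w^+$, write $B_w=B(w^+,w)$ and $M_w=M(w^+,w)$.

Each junction on $P$ is the projection onto $P$ of a different source. Among the $k$ blocks of $r$ consecutive nodes following $s$, one therefore contains no junction. Let $v$ be the top node of that block. Then $\operatorname{dist}(s,v)\le kr$, and every source in $B_v$ is at least $r$ hops from $v$.

Let $b_1,\dots,b_J=s^*$ be the junctions of $P$ above $v$, in ascending order. Write $\rho(b_1,v)=(w_0,\dots,w_m)$ and $T_i=T(w_0,w_i)$.

*Below $v$.* For $s'\in S\cap B_v$, let $a(s')$ be the mass that $B_v$ would have, with the same delays, if $s'$ were the only source. Put $U=\min_{s'\in S\cap B_v}T(s',v)$. For integers $t\ge1$, let

$$Z_t=\{a(s')\le e^{-\lambda t}\text{ for all }s'\in S\cap B_v\},$$

and let $Z_0$ be the sure event. Let $t^*$ be the largest $t$ for which $Z_t$ occurs. Then $M_v\ge e^{-\lambda(t^*+1)}$.

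*Between $v$ and $b_1$.* Let $L=\max\{i<m:T_i\le t^*+1\}$, and put

$$I_t=\sum_{0<i<m:\ T_i>t+1}E_{w_i}e^{-\lambda(T_i-t-1)},\qquad I'=\sum_{0<i<m}E_{w_i}e^{-\lambda T(v,w_i)}.$$

*Above $b_1$.* For $j<J$, choose a source that projects to $b_j$, and choose $\lambda$ edges out of it whose branches avoid $P$. Write the sum of their variables $W(e)$ as $e^{-\lambda\zeta_j}$. This sum is exponential of rate 1, so $\mathbb P(\zeta_j>x)\le e^{-\lambda x}$. Moreover, $M_w\ge e^{-\lambda\zeta_j}$ for all $w$ at or above $b_j$.

Put $\delta'=e^{\lambda\delta}-1$. Among the nodes $w$ strictly between $b_j$ and $b_{j+1}$, let $\Lambda_j^\downarrow$ and $\Lambda_j^\uparrow$ count those satisfying, respectively,

$$E_we^{-\lambda T(b_{j+1},w)}>\delta'e^{-\lambda\zeta_j},\qquad E_we^{-\lambda T(b_j,w)}>\delta'\sum_{w'}E_{w'}e^{-\lambda T(b_j,w')},\tag{9}$$

where $w'$ ranges over the nodes strictly between $b_j$ and $w$. If $J=1$, set $\zeta_1=0$.

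Finally, let $\Phi=\sum_hM(h)^{\theta/\lambda}$, and define

$$R_t=(1+\Phi)^2\cdot e^{\eta(\zeta_1)_++\beta\sum_j\Lambda_j^\downarrow}\cdot e^{\beta\sum_j\Lambda_j^\uparrow}\cdot e^{A(t-U)_+}\cdot(1+I_t+I')^{A/\lambda},\tag{10}$$

$$Y=e^{\theta t^*+\beta(2L-m)_+}R_{t^*}.$$

All of these variables are $\mathcal F$-measurable.

*Step 2: Bounding the score.* Suppose that $o'\in P$ and $\operatorname{dist}(s,o')>kr$. Then $o'$ is strictly above $v$, so $\sigma^*(s)\le\sigma(v)$. For $w\in P$ strictly below $o'$, we have $y(w)=\lambda^{-1}\log(M_*/M_w)$. We choose the stages in (6) as follows.

- If $o'=w_i$ with $0\le i<m$, leave the first stage empty and end the second at $w_{\max(i,L)+1}$.
- If $o'$ is strictly above $w_0$, end the first stage at $w_0$ and the second at $w_{L+1}$.

In both cases, the middle term in the braces of (6) is at most $\beta(D+2+(2L-m)_+)$. In the second case the bound holds without $D$.

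Consider the first stage in the second case. We have $y(w_0)\le\zeta_1+\lambda^{-1}\log M_*$. At most $D+k$ of its steps leave a junction or a node of $\rho(o,o')$. Any other step goes from a node $w$ strictly between some $b_j$ and $b_{j+1}$ to its lower neighbor $w^-$. Its increment exceeds $\delta$ exactly when $E_we^{-\lambda\tau(w)}>\delta'M_{w^-}$. There are two possibilities for such a step.

- If $w$ is infected from above, then $\tau(w)\ge T(b_{j+1},w)$, and the first inequality in (9) follows.
- If $w$ is infected from below, then $\tau(w)=\tau(b_j)+T(b_j,w)$, while $\tau(w')\le\tau(b_j)+T(b_j,w')$ for every $w'$. The second inequality in (9) follows.

Thus at most $D+k+\sum_j(\Lambda_j^\downarrow+\Lambda_j^\uparrow)$ increments of the first stage exceed $\delta$.

In both cases, the increments of the third stage sum to at most $\lambda^{-1}\log(M_{w_{L+1}}/M_v)$. Since $\tau(w_i)\ge\min(T_i,U+T(v,w_i))$, we have

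$$\frac{M_{w_{L+1}}}{M_v}=1+\sum_{L<i<m}\frac{E_{w_i}e^{-\lambda\tau(w_i)}}{M_v}\le1+I_{t^*}+e^{\lambda(t^*+1-U)}I'.$$

Lastly, $\Psi e^{\theta y(v)}\le\Phi e^{\theta(t^*+1)}$. Because $\eta\le\theta<\lambda$, we also have $M_*^{\eta/\lambda}\le1+M_*^{\theta/\lambda}\le1+\Phi$. Multiplying these bounds gives

$$\Psi e^{\sigma^*(s)}\le Ce^{\beta D}Y.$$

*Step 3: Moments of $R_t$.* We show that, for integers $t\ge0$ and $0\le\ell<m$, and for $x\le t+1$,

$$\mathbb E\big[\mathbf 1_{Z_t}R_t^{p_1}\mid T_\ell=x\big]\le Ce^{-dt}\Big(1+\frac\ell{1+x}\Big)^q.\tag{11}$$

For $\ell=0$ we take $x=0$, so there is no conditioning. We treat the five factors of (10) in turn.

(a) *The fourth factor.* The pair $(Z_t,U)$ depends only on delays inside $B_v$, so it is independent of $T_\ell$. We claim that

$$\mathbb E\big[\mathbf 1_{Z_t}e^{QA(t-U)_+}\big]\le Ce^{-dt}.\tag{12}$$

This is trivial for $t=0$. For $t\ge1$, fix $s'\in S\cap B_v$. Let $U_1<\dots<U_r$ be the passage times from $s'$ to the next $r$ nodes toward $v$. The side branches of $\rho(s',v^+)$ at $s'$ and at these nodes give

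$$a(s')\ge E'_0+\sum_{i=1}^rE'_ie^{-\lambda U_i}.$$

Here $E'_0$ is $\mathrm{Gamma}((d-1)/\lambda)$ and the other $E'_i$ are exponentials of rate 1. They are independent of each other and of the $U_i$. Hence

$$\mathbb P\big(a(s')\le e^{-\lambda t}\mid U_1,\dots,U_r\big)\le Ce^{-(d-1)t}\prod_{i=1}^re^{-\lambda(t-U_i)_+}.$$

Multiply the product by $e^{QA(t-U_r)_+}$ and take expectations. On the event that exactly $j<r$ of the $U_i$ lie in $[0,t]$, those points have joint density $e^{-t}$, and the contribution is at most $e^{-t}$. On $\{U_r\le t\}$, integrating out $U_1,\dots,U_{r-1}$ leaves at most

$$\int_0^te^{-u}e^{-(r\lambda-QA)(t-u)}\,du\le e^{-t},$$

since $r\lambda-QA\ge2$. As $T(s',v)\ge U_r$, summing over $s'$ proves (12). In particular, $\mathbb P(Z_t)\le Ce^{-dt}$.

(b) *The second factor.* The pairs $(\zeta_j,\Lambda_j^\downarrow)$ use disjoint sets of delays. They are independent of each other and of $(Z_t,T_\ell)$. The times $T(b_{j+1},w)$ are the initial points of a unit-rate Poisson process, with independent marks $E_w$. Given $\zeta_j$, the count $\Lambda_j^\downarrow$ is therefore dominated by a Poisson variable of mean

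$$\mathbb E\big[(\zeta_j+\lambda^{-1}\log(E_w/\delta'))_+\mid\zeta_j\big]\le(\zeta_j)_++C.$$

The $p_2$th moment of the factor is thus at most

$$C\prod_j\mathbb E\exp\big((p_2\eta+e^{p_2\beta}-1)(\zeta_j)_+\big).$$

This is bounded, by the choice of $p_2$ and $\eta$.

(c) *The third factor.* It is also independent of $(Z_t,T_\ell)$. Apply Lemma 2 to $e=(b_j,b_j^+)$. The second inequality in (9) implies $\omega(w)>\delta'(W(e)-\omega(w))$, that is, $\omega(w)/W(e)>\delta'/(1+\delta')$. The exponential increments from $b_j^+$ to $w$ then sum to at most a constant. So $\Lambda_j^\uparrow$ is dominated by one plus a Poisson variable of bounded mean, and the factor has bounded moments of every order.

(d) *The fifth factor.* Given $T_\ell=x$, it is independent of $Z_t$. Each of $I_t$ and $I'$ is dominated by $\sum_{i\ge1}E_ie^{-\lambda\Gamma_i}$, where $(\Gamma_i)$ is a unit-rate Poisson process with independent exponential marks $E_i$. For $I_t$ this uses $x\le t+1$. For $I'$ it uses the independence of delays in opposite directions. By Minkowski's inequality, this sum has moments of every order.

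(e) *The first factor.* Write $\Phi=\sum_{w\in H}\xi_we^{-\theta\tau(w)}$, where $\xi_w$ is the sum of $W(h)^{\theta/\lambda}$ over the hanging edges at $w$. Cut $H$ at the junctions and at $v$, which gives at most $2k$ paths. An interior node of such a path is infected through one of its two ends. Hence $\Phi$ is at most the sum of the $\xi_w$ at the cut points, plus one sum

$$\sum_{w\text{ interior}}\xi_we^{-\theta T(b,w)}$$

for each path and each of its ends $b$. Each of these sums has bounded moments of every order, by Minkowski's inequality.

Let $\Phi_1=\sum_{0<i<m}\xi_{w_i}e^{-\theta T_i}$, and let $\Phi_2$ collect all the other terms. The pair $(Z_t,\Phi_2)$ is independent of $T_\ell$. Regard both as functions of the finitely many independent variables $X(e)$, for $e$ in $H$, and $-W(h)$, for $h$ hanging. Then $\mathbf 1_{Z_t}$ is increasing and $\Phi_2$ is decreasing. Harris's inequality [11] says that an increasing and a decreasing function of independent variables have nonpositive covariance. Thus

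$$\mathbb E[\mathbf 1_{Z_t}\Phi_2^{2Q}]\le C\,\mathbb P(Z_t).$$

The pair $(\Phi_1,T_\ell)$ is independent of $Z_t$. Given $T_\ell=x$, the terms of $\Phi_1$ with $i\ge\ell$ have a sum with bounded moments. The points $T_1,\dots,T_{\ell-1}$ are uniform order statistics on $[0,x]$. The remaining terms therefore sum, in law, to $\ell-1$ i.i.d. variables whose moments of orders $1,\dots,2Q$ are at most $C/(1+x)$. Expanding the power gives

$$\mathbb E[\Phi_1^{2Q}\mid T_\ell=x]\le C\big(1+\ell/(1+x)\big)^{2Q}.$$

Now apply Hölder's inequality for the measure $e^{dt}\,\mathbb P(\,\cdot\cap Z_t\mid T_\ell=x)$, whose total mass is bounded. Use the exponent $p_2$ for the second factor and $Q$ for the other four. Since $1/p_2+4/Q\le1/p_1$ and $2p_1\le q$, this proves (11).

*Step 4: The tail of $Y$.* Since $p_1\theta<d$, the case $\ell=0$ of (11) gives

$$\mathbb E\big(e^{\theta t^*}R_{t^*}\big)^{p_1}\le C\sum_{t\ge0}e^{(p_1\theta-d)t}\le C.$$

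Hence $\mathbb P(Y>K,\ L\le m/2)\le CK^{-p_1}$. Fix $c_0>0$ with $p_1(1-c_0\beta)>p$. If $m\le c_0\log K$, then $e^{\beta(2L-m)_+}\le K^{c_0\beta}$, and so $\mathbb P(Y>K)\le CK^{-p_1(1-c_0\beta)}$. Both bounds are stronger than required.

It remains to treat $m>c_0\log K$ and $L=\ell>m/2$. Stirling's formula gives $\sup\tilde g_\ell\le C/\sqrt\ell$. For $\ell>2q$ we have $(\ell/x)^q\tilde g_\ell(x)\le C\tilde g_{\ell-q}(x)$. Therefore, for all $\ell\ge1$,

$$\big(1+\ell/(1+x)\big)^q\,\tilde g_\ell(x)\le C/\sqrt\ell.\tag{13}$$

Put $z_t=e^{\theta t+\beta\ell}$ and $K_\ell=Ke^{\beta(m-\ell)}$. The event $\{Y>K,\ L=\ell,\ t^*=t\}$ implies $Z_t$, $T_\ell\le t+1$ and $R_t>K_\ell/z_t$. By (11), Markov's inequality and $R_t\ge1$, its probability is at most

$$Ce^{-dt}\min\{1,(z_t/K_\ell)^{p_1}\}\int_0^{t+1}\Big(1+\frac\ell{1+x}\Big)^qg_\ell(x)\,dx\ \le\ \frac C{\sqrt\ell}\,z_t^{-p}\min\{1,(z_t/K_\ell)^{p_1}\}.$$

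The last step uses (4), (13) and $d-\theta=p\theta$. Since $p_1>p$, the terms decay geometrically in $t$ on both sides of $z_t=K_\ell$, and their sum is at most $CK_\ell^{-p}/\sqrt\ell$. Summing over $m/2<\ell<m$ gives

$$\mathbb P(Y>K,\ L>m/2)\le\frac{CK^{-p}}{\sqrt m}\le\frac{CK^{-p}}{\sqrt{\log K}}.\qquad∎$$

## Appendix F: Proof of Theorem 2

We may assume that $K$ is large. By a union bound, it suffices to consider one source $s$. We first show that each of three events has probability $O(K^{-p-1})$.

1. *The source $s$ is not admissible.* We have $\mu(s,w)\ge W(s,w)/M_*$, $\mathbb EM_*\le kd/\lambda$, and $\mathbb P(W(e)\le x)\le Cx^{1/\lambda}$. The event requires $M_*>\mu_K^{-1/2}$ or $W(s,w)<\mu_K^{1/2}$ for some neighbor $w$, which gives the bound.

2. *We have $D>D_K-kr$.* This is covered by Lemma 3.

3. *Some hanging edge $h=(w,w')$ with $\mu(h)\ge\mu_K$ has $\operatorname{dist}(w,S)>\sqrt K$.* Let $\mu^{s'}$ be the normalized mass obtained from the same delays with $s'$ as the only source. Then $\mu(h)\le\mu^{s'}(h)$ for the source $s'$ that attains $\tau(w)$. By symmetry, $\mathbb E\mu^{s'}(h)\le(d-1)^{-\operatorname{dist}(s',w)}$ for every fixed $s'$. The tree $H$ has at most $k$ nodes at each distance from $s'$. The probability is thus at most $C\mu_K^{-1}2^{-\sqrt K}$.

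Assume that none of these events occurs. If $\operatorname{dist}(s,o')\le kr$, then $s$ lies in the ball around $o$ and is listed. Suppose then that $\operatorname{dist}(s,o')>kr$.

An admissible node projects onto $H$ either at a junction or at a node with a hanging edge satisfying $\mu(h)\ge\mu_K$. So at most $C\sqrt K$ admissible nodes lie within $kr$ hops of $H\cup\rho(o',o)$. Every other admissible node $x$ with $\sigma^*(x)\le u$ lies within $kr$ hops of a node counted by $\mathcal N(u)$. If $s$ is not listed, we must therefore have $\mathcal N(\sigma^*(s))\ge cK$.

By Lemma 4, $\sigma^*(s)\le u_0+\beta D$, where $u_0=\log(Y_s/\Psi)$ is $\mathcal F$-measurable. The Cauchy–Schwarz inequality, Markov's inequality and Lemma 3 give

$$\mathbb P\big(\mathcal N(u_0+\beta D)\ge cK\mid\mathcal F\big)\le\sum_{j\ge0}\mathbb P(D=j\mid\mathcal F)^{1/2}\Big(\frac{Ce^{\beta j}Y_s}K\Big)^{q/2}\le C\Big(\frac{Y_s}K\Big)^{q/2}.$$

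Since $q/2\ge p+1$, the unconditional probability is at most

$$C\,\mathbb E\min\{1,(Y_s/K)^{p+1}\}\le\frac C{K^{p+1}}\int_0^Kx^p\,\mathbb P(Y_s>x)\,dx\le\frac C{K^p\sqrt{\log K}},$$

where the last step uses the tail bound of Lemma 4. ∎
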